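# Affine Nested Monotone Network Equilibrium with Many Classes Is UEOPL-Complete

Claude

*Autonomous unpublished manuscript*

Nested monotonicity guarantees that a multiclass network equilibrium is unique and can be computed one class at a time. We determine the complexity of this computation when costs are affine and the number of classes is part of the input. Finding an equilibrium, or a violation of nested monotonicity, is complete for the class UEOPL (unique end of potential line). Hardness holds on two parallel arcs, in two separate settings. In the first, all data are integers between 0 and 10, and a constant error is tolerated. In the second, interactions are symmetric, data are written in binary, and the equilibrium is exact. Consequently, under known cryptographic hypotheses, no polynomial algorithm minimizes a quadratic function over a cube, even if each successive partial minimum is strictly convex in the next variable.

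*Key words*: multiclass traffic network equilibrium; nested monotonicity; quadratic programming; computational complexity

## Introduction

The cost operator of a multiclass traffic model is seldom monotone. Marcotte and Wynter (2004) proposed to replace monotonicity by the nested monotonicity of Cohen and Chaplais (1988). The classes are ordered, and the cost of each class must be strongly monotone once the lower classes have reacted to it. The equilibrium is then unique. Marcotte and Wynter gave a convergent algorithm for two classes, and cautioned that deeper hierarchies might be hard to handle. Their work leaves open whether nested monotonicity, like monotonicity, makes the problem tractable.

For affine costs, the neighboring cases are understood. Monotone problems reduce to convex quadratic programs and are solvable in polynomial time. The general problem is PPAD-complete (Klimm and Warode 2020). With symmetric interactions, equilibria are Karush-Kuhn-Tucker points of a quadratic program, and finding such points is CLS-complete (Fearnley et al. 2024). These hardness results do not concern instances with a unique equilibrium. A recent preprint (arXiv:2612.13114) studies Nash equilibria under a promise of uniqueness alone. Nested monotonicity demands much more: every truncated hierarchy must be well behaved for every flow of the remaining classes.

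The appropriate class turns out to be UEOPL, a subclass of CLS introduced by Fearnley et al. (2020). It contains parity games, simple stochastic games, and the linear complementarity problem with a P-matrix. The published complete problems known to us, notably the one-permutation discrete contraction problem of Fearnley et al., have a Boolean circuit in their input. The input of the problem studied here can be just a matrix and a vector.

In this paper, we show that the nested monotone problem, with affine costs and arbitrarily many classes, is UEOPL-complete. It remains so on two arcs when a Beckmann potential exists. The latter fact is unexpected because, in the absence of constraints, a symmetric nested monotone matrix is positive definite.

Several tools are borrowed. The recursive halving of a line is due to Fearnley et al. (2020), the three-valued gates to Deligkas et al. (2022), and the quadratic encoding of a gate to Fearnley et al. (2024), whose decreasing weights go back to Krentel (1990). Our contribution is a halving scheme that remains valid at every fractional flow, together with a masking device that lets it survive symmetrization.

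Definitions and the main theorem appear in §1. Membership in UEOPL is proved in §2. The central construction is described in §3, and is applied to bounded data in §4 and to symmetric costs in §5. Section 6 concludes.

## 1. Nested Monotonicity and Its Violations

There are $m$ classes. The vector $x_i$ lists the arc flows of class $i$, summed over its origin-destination pairs, and ranges over a nonempty polytope $\mathcal X_i$. As usual, nonbinding bounds on the flows ensure compactness. All that we use is a representation

$$\mathcal X=\prod_i\mathcal X_i=\{Af: Ef=d,\ f\ge0\}$$

with rational data. The cost operator $t=(t_1,\dots,t_m)$ is affine, with rational coefficients.

**DEFINITION 1.1 (SETTLED FLOW).** Class $j$ is *settled* at $x\in\mathcal X$ if
$$\langle t_j(x),y_j-x_j\rangle\ge0\qquad\forall y_j\in\mathcal X_j.\tag{1}$$
The flow $x$ is *$i$-settled* if classes $1,\dots,i$ are settled. An equilibrium is an $m$-settled flow.

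**DEFINITION 1.2 (NESTED MONOTONICITY).** An *$i$-pair* consists of two $(i-1)$-settled flows $x,y$ with $x_{>i}=y_{>i}$ and $x_i\ne y_i$. The operator is *strongly nested monotone*, with modulus $\mu>0$, if
$$\langle t_i(x)-t_i(y),x_i-y_i\rangle\ge\mu\|x_i-y_i\|^2\tag{2}$$
for every $i$ and every $i$-pair. A *violation* is an $i$-pair for which the left side of (2) is nonpositive.

This is the property of Cohen and Chaplais. Since it is applied to aggregated arc flows, it also covers the partial nested monotonicity of Marcotte and Wynter.

**PROPOSITION 1.3.** *An affine operator is strongly nested monotone if, and only if, it has no violation.*

PROOF. Necessity is clear. Suppose that there is no violation. For every $x_{\ge i}$, an $(i-1)$-settled completion exists, by the existence theorem for variational inequalities. It is unique: otherwise, take the highest class on which two completions differ, and add their inequalities (1) to obtain a violation.

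By complementary slackness, the $(i-1)$-settled flows form a finite union of polytopes. The completion is therefore affine on each of finitely many polytopes, and those of full relative dimension cover $\mathcal X_{\ge i}$. On each of these, the resulting cost of class $i$ is affine and strictly monotone in $x_i$. Its linear part is thus positive definite on the directions of $\mathcal X_i$. Let $\mu$ be the least of the finitely many moduli, and subdivide the segment from $x_i$ to $y_i$. □

**DEFINITION 1.4 (NESTED EQUILIBRIUM PROBLEM, NEP).** Given $\mathcal X$ and $t$, find an equilibrium or a violation. In the *promise version*, no violation exists.

We use the following complete problem for UEOPL, from Fearnley et al. (2020), as restated by Borzechowski and Mulzer (2022, Def. 2.1).

**DEFINITION 1.5 (UNIQUE FORWARD EOPL).** The input consists of circuits $S:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^h-1\}$ with $S(0)\ne0$ and $V(0)=0$. A *vertex* is a string $v$ with $S(v)\ne v$. A vertex is a *sink* if $S(v)$ is not a vertex or $V(S(v))\le V(v)$. A *conflict* is a pair of distinct vertices $v,v'$ such that one of the following holds:

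- $V(v)=V(v')$;
- $V(v)<V(v')<V(S(v))$;
- $v$ is a sink and $V(v)<V(v')$.

The task is to find a sink or a conflict.

The class UEOPL consists of the search problems that reduce to this one in polynomial time. The conflict-free instances similarly define PromiseUEOPL. A reduction is *promise-preserving* if violations or conflicts of the new instance yield violations or conflicts of the original one. Such a reduction also relates the promise versions.

Our hard instances have two parallel arcs, a unit demand for each class, and costs
$$t_{ia}(x)=\sum_jM_{ij}x_{ja}+q_{ia},\qquad a=1,2.\tag{3}$$
In an *$\varepsilon$-equilibrium*, no class uses an arc whose cost exceeds that of the other arc by more than $\varepsilon$.

**THEOREM 1.6.** *With affine costs and $m$ part of the input, NEP is UEOPL-complete under promise-preserving reductions. Hardness holds for the two-arc model* (3) *in each of the following cases.*

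(a) *The diagonal entries of $M$ equal 1. Each row has at most two other nonzero entries, which are positive integers with sum at most 6. Each $q_{ia}$ lies in $\{1,\dots,10\}$. A 2-equilibrium is accepted in place of an equilibrium.*

(b) *The matrix $M$ is symmetric with positive entries, $q\ge0$, the data are written in binary, and the equilibrium is exact.*

## 2. An Algorithm That Follows a Single Line

We solve NEP by nested bisection, and let the states of the recursion be the vertices of a line. Related uses of a recursion stack appear in Fearnley et al. (2020), Borzechowski and Mulzer (2022), and Harsha et al. (2023). Here, care is needed to obtain exact solutions without an exponential growth in precision.

List the scalar coordinates $x(1),\dots,x(N)$ class by class, starting with class 1. The *$k$-tail* of $x$ is $(x(k+1),\dots,x(N))$. Call $x\in\mathcal X$ *$k$-stable* if
$$\langle t(x),y-x\rangle\ge0\tag{4}$$
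for every $y\in\mathcal X$ with the same $k$-tail. This can be tested by linear programming. The $N$-stable points are the equilibria.

**LEMMA 2.1.** *Two distinct $k$-stable points with the same $k$-tail form a violation.*

PROOF. Let $i$ be the highest class on which the points $x,y$ differ. All coordinates of lower classes have index at most $k$, so both points are $(i-1)$-settled. Apply (4) at $x$ to the flow obtained by substituting $y_i$ for $x_i$. Do the same at $y$, and add. □

A *$k$-query* consists of the $k$-tail $\xi$ of some feasible flow and a common denominator $D$ of its entries. An *answer* is a $k$-stable point with that tail. A 0-query is its own answer.

**LEMMA 2.2.** *There is an integer $H$, of polynomial length, with the following property. For $k\ge1$, a deterministic polynomial-time procedure answers a $k$-query $(\xi,D)$, or finds a violation, given arbitrary answers to $(k-1)$-queries with denominators at most $2H^4D$. The length of its output is polynomial in $\log D$ and the size of the instance.*

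PROOF. Restrict attention to feasible flows with $k$-tail $\xi$. Call $x$ *left-stable* if (4) holds whenever $y(k)\le x(k)$, and *right-stable* if it holds whenever $y(k)\ge x(k)$. Either property implies $(k-1)$-stability, and together they give $k$-stability. Every $(k-1)$-stable point has at least one of them. Otherwise, a convex combination of two offending points would have $k$th coordinate $x(k)$ and would contradict (4).

By duality, $x$ is left-stable if, and only if, there are $f,\pi,\lambda$ such that
$$x=Af,\quad Ef=d,\quad f\ge0,\quad s:=A^{\mathsf T}(t(x)+\lambda)-E^{\mathsf T}\pi\ge0,\quad \langle s,f\rangle=0,\tag{5}$$
where $\lambda(j)=0$ for $j<k$ and $\lambda(k)\ge0$. Right-stability corresponds to $\lambda(k)\le0$. Specifying, for each $j$, which of $s_j$ and $f_j$ vanishes turns (5) into a polyhedron.

The tail $\xi$ enters only the right-hand sides of these systems. Scale their other rows to integers, and let $H\ge1$ bound all their subdeterminants in absolute value. By Cramer's rule, an extreme value of $x(k)$ on one of these polyhedra, or on the set of feasible flows with tail $\xi$, has the form $a/(Dc)$, with $a,c$ integers and $1\le c\le H$. Distinct numbers of this form differ by at least $1/(DH^2)$.

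Compute the feasible range $[a_1/(Dc_1),\,a_2/(Dc_2)]$ of $x(k)$, and set $D'=2H^2Dc_1c_2$. Query both endpoints, with denominator $D'$. The lower answer is left-stable, and the upper one is right-stable. Bisection over the multiples of $1/D'$ then produces a left-stable $x^-$ and a right-stable $x^+$ with
$$0\le x^+(k)-x^-(k)\le1/D'.$$

By linear programming, find polyhedra $P^-$ and $P^+$ of the above form that certify these two properties. The ranges of $x(k)$ on $P^-$ and $P^+$ are closed intervals at distance less than $1/(DH^2)$, so they intersect. Take an endpoint of the intersection, and compute flows $y^-$ from $P^-$ and $y^+$ from $P^+$ with that $k$th coordinate.

If $y^-=y^+$, this point is $k$-stable. Otherwise, Lemma 2.1, applied to $k-1$, gives a violation. The last linear programs involve only the instance, $\xi$, and the choice of vanishing variables, which bounds the length of the output. □

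**THEOREM 2.3.** *NEP admits a promise-preserving reduction to Unique Forward EOPL.*

PROOF. Apply Lemma 2.2 recursively, starting from the empty $N$-tail with $D=1$. Denominators never exceed $(2H^4)^N$, so one polynomial bounds the length of all outputs. We admit only answers within that bound. By repeating queries, we may assume that every call makes exactly $R\ge2$ queries, with $R$ polynomial.

A *record* is a sequence of lists $L_N,\dots,L_1$ of lengths $n_k\in\{0,\dots,R-1\}$. Reading from $k=N$ downward, $L_k$ must consist of answers to the first $n_k$ queries of the current call at depth $k$. The next query of that call defines the current call at depth $k-1$. Records can be recognized in polynomial time. Their potential is $\sum_kn_kR^{k-1}$.

To advance a record, answer the pending 0-query and append the answer to $L_1$. Whenever a list reaches length $R$, finish its call, empty the list, and append the result to the next list. The record is *final* if this process finds a violation or finishes the outermost call. Otherwise, it produces a record whose potential is larger by one.

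Encode records uniquely, with the empty record as the zero string. Let $S$ advance nonfinal records, send final records to a fixed nonrecord, and fix all nonrecords, which receive potential 0. The sinks are the final records, and each yields an equilibrium or a violation.

It remains to examine conflicts. Two distinct records of equal potential have the same list lengths. At their first difference, they contain distinct answers to the same query, and Lemma 2.1 applies. Conflicts of the second type cannot occur. In a conflict of the third type, the sink has potential less than $R^N-1$, so it is final because it finds a violation. □

## 3. A Hierarchy That Encodes a Line

**DEFINITION 3.1 (VERIFIABLE LINE).** A verifiable line has *labels* $v\in\{0,1\}^n$, *positions* $p\in\{0,\dots,2^h\}$, and circuits Cert and Next. Label $v$ is *certified at $p$* if $\mathrm{Cert}(p,v)=1$. A given label $v^\circ$ is certified at 0. If $v$ is certified at $p<2^h$, then $\mathrm{Next}(p,v)$ is certified at $p+1$. An *end* is a label certified at $2^h$. A *collision* consists of two distinct labels certified at the same position.

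**LEMMA 3.2.** *An instance of Unique Forward EOPL defines a verifiable line whose ends are sinks and whose collisions are conflicts.*

PROOF. Certify a vertex $v$ at $p$ if $V(v)\le p$ and either $v$ is a sink or $p<V(S(v))$. Let $\mathrm{Next}(p,v)=S(v)$ if $v$ is not a sink and $V(S(v))=p+1$, and let it be $v$ otherwise. Definition 3.1 holds with $v^\circ=0$, and only sinks are certified at $2^h$.

Suppose that $v\neq v'$ are certified at $p$, with $V(v)\le V(v')$. Either the potentials are equal, or $v$ is a sink and $V(v)<V(v')$, or $V(v)<V(v')\le p<V(S(v))$. Each case is a conflict. □

We now encode a verifiable line in $h$ *levels* $u_1,\dots,u_h\in[0,1]^n$. Level $k$ is responsible for a stretch of $2^k$ steps, and should hold the label at its midpoint. Until it does, the lower levels traverse the first half of the stretch and reveal that label. Afterward, they are reused for the second half.

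Because flows are continuous, the lower levels must pass from one task to the other through unique equilibria. As $u_k$ approaches its label, we switch them off from the top down, change their task, and switch them on from the bottom up. This resembles the erasures in the reversible computations of Bennett (1989).

### 3.1. Gates and Ladders

Write $[s]=\min\{1,\max\{0,s\}\}$. Each gate has an *argument* $\ell$, which is an affine function of at most two signals. A NOR gate has argument $2-3\Sigma$, where $\Sigma$ is the sum of its zero, one, or two inputs. This provides constants, negation, conjunction, and disjunction. Two further gates have arguments $2-6g$ and $5-6g$, where $g$ is their input. Their negations are denoted by $\mathrm{LO}(g)$ and $\mathrm{HI}(g)$, respectively.

A *valuation* assigns numbers in $[0,1]$ to all inputs and gates, so that gates with $\ell\le-1$ have value 0 and gates with $\ell\ge2$ have value 1. These gates are called *firm*. One obtains a valuation whenever each gate has a value $[\ell+e]$ with $|e|\le1$. The *exact* valuation has $e=0$ at every gate.

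In every valuation, $\mathrm{LO}(g)$ is firmly 0 if $g=0$ and firmly 1 if $g\ge1/2$. Similarly, $\mathrm{HI}(g)$ is firmly 0 if $g\le1/2$ and firmly 1 if $g=1$.

A *ladder* on a signal $g$ has *rungs* $\theta_l$, indexed by an interval of integers. Start with $g_l=g$ at the largest index, and put
$$\theta_l=\mathrm{HI}(g_l),\qquad g_{l-1}=\mathrm{LO}(g_l).$$
The *symbol* $\hat\theta_l$ is the value of the rung if it is firm, and $*$ otherwise. If $g\in\{0,1\}$, all symbols equal $g$. Moreover,
$$l<l'\quad\Longrightarrow\quad\hat\theta_l=1\ \text{ or }\ \hat\theta_{l'}=0.\tag{6}$$
Indeed, $\hat\theta_{l'}\ne0$ forces $g_{l'}>1/2$, and then $g_l=1$ for every $l<l'$.

Outside the ladders, we use only NOR gates whose inputs already have symbols. Such a gate has symbol 0 if some input has symbol 1, symbol 1 if all inputs have symbol 0, and symbol $*$ otherwise. Thus $0\wedge*=0$ and $1\vee*=1$. The symbols 0 and 1 are *definite*. By induction, a gate with a definite symbol is firm and has that value.

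### 3.2. The Circuit

Place a ladder with rungs $\tau_1,\tau_2,\tau_3$ on each coordinate $u_{k\nu}$, and set $r_{k\nu}=\tau_2$. Take the disjunction, over $\nu$, of the signals $\tau_1\wedge\neg\tau_3$. On this disjunction, place a ladder with rungs $\theta_{k,l}$, $-k\le l\le k+1$. The properties of ladders give the following.

**(R1)** If $u_k$ is Boolean, then $\hat r_k=u_k$ and all $\hat\theta_{k,l}$ equal 0.

**(R2)** If some coordinate of $\hat r_k$ is not definite, then all $\hat\theta_{k,l}$ equal 1.

Set $v_h=v^\circ$. Let $p_k=\sum_{i>k}2^{i-1}b_i$, a number represented by its bits. For $k=h,\dots,1$, define
$$\begin{aligned}
\omega_k&=\mathrm{Cert}(p_k+2^{k-1},r_k), & b_k&=\omega_k\wedge\neg\theta_{k,0},\\
v_{k-1}&=(b_k\wedge r_k)\vee(\neg b_k\wedge v_k), & \beta_{k,j}&=\omega_k\wedge\theta_{k,-j}\wedge\neg\theta_{k,j}\quad(1\le j\le k).
\end{aligned}$$
Operations on vectors are coordinatewise. The bit $b_k$ selects a half of the stretch, and for $j<k$ the signal $\beta_{k,j}$ switches off level $j$. Next, put
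$$z=\mathrm{Next}(p_0,v_0),\qquad\alpha_k=\bigwedge_{i>k}\neg\beta_{i,k},\qquad\sigma_k=\bigwedge_{i<k}\neg\beta_{i,i},$$
$$w_k=\bigl(\omega_k\wedge\neg\theta_{k,k+1}\wedge r_k\bigr)\vee\bigl((\neg\omega_k\vee\theta_{k,k})\wedge\sigma_k\wedge z\bigr).\tag{7}$$
The *outputs* of level $k$ are $o_k=\neg(\alpha_k\wedge w_k)$.

This acyclic circuit $\mathcal C$ has polynomial size. The signals $\alpha_k$ and $p_k$ are computed from $u_{>k}$ alone, and the first term of (7) from $u_{\ge k}$ alone. The mask $\sigma_k$ is needed only in §5.

We shall close the circuit by making $u_{k\nu}$ a *loop gate*, with argument $2-3o_{k\nu}$. Accordingly, level $k$ *obeys* in a valuation if $u_{k\nu}=1-\hat o_{k\nu}$ whenever this symbol is definite. Level $k$ is *live* if $\hat\alpha_k\ne0$.

Given one or two valuations, collect the definite vectors among $\hat z,\hat r_k,\hat w_k$, and the positions $p_k+2^{k-1}$ whose bits are definite. The valuations are *clean* if these labels and positions contain no collision. If they are not clean, a collision can be found in polynomial time.

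### 3.3. Properties of the Circuit

Suppose that $\hat b_i$ is definite for every $i>k$, so that $p_k$ is a position. Then level $k$ is in one of two states.

- It is *loaded* if $\hat r_k$ is a label certified at $p_k+2^{k-1}$. In this case $\hat\omega_k=1$.
- Otherwise it is *idle*. By (R2), either $\hat\omega_k=0$ or all $\hat\theta_{k,l}$ equal 1. Hence $\hat b_k=0$, all $\hat\beta_{k,j}$ equal 0, and $\hat w_k=\hat\sigma_k\wedge\hat z$.

Only loaded levels have $\hat b_i=1$. By downward induction, it follows that $\hat v_k$ is certified at $p_k$ whenever all $\hat b_i$, $i>k$, are definite. This includes the case $k=0$.

**LEMMA 3.3.** *If level $k$ is live, then $\hat b_i$ is definite for all $i>k$, and $\hat\beta_{i,j}=0$ for all $i>k>j$.*

PROOF. Use downward induction on $i$. There is nothing to prove if level $i$ is idle. If it is loaded, then $\hat\beta_{i,k}\ne1$ means that $\hat\theta_{i,-k}\ne1$ or $\hat\theta_{i,k}\ne0$. By (6), the rungs $\theta_{i,l}$ with $|l|<k$ have a common definite symbol. Both assertions follow. □

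The next lemma is the key to the construction. It makes no assumption on $u_k$ in its first part.

**LEMMA 3.4.** *In a clean valuation, suppose that level $k$ is live and that all lower levels obey.*

(1) *The vector $\hat w_k$ is a label certified at $p_k+2^{k-1}$.*

(2) *If, in addition, $\hat\alpha_k=1$ and level $k$ obeys, then $u_1,\dots,u_k$ are Boolean and $\hat z$ is certified at $p_k+2^k$.*

PROOF. We use induction on $k$, and first establish the following claim.

(∗) *If $\hat b_k$ is definite and $\hat\beta_{k,j}=0$ for all $j<k$, then $u_{<k}$ is Boolean, $\hat\sigma_k=1$, and $\hat z$ is certified at $p_{k-1}+2^{k-1}$.*

For $k=1$, this holds because $\hat v_0$ is certified at $p_0$. For $k>1$, Lemma 3.3 gives $\hat\alpha_{k-1}=1$, so assertion (2) applies to level $k-1$. The equality $\hat\sigma_k=1$ then follows from (R1).

We now prove (1). If level $k$ is idle, then $p_{k-1}=p_k$, and (∗) shows that $\hat w_k=\hat z$ is certified at the required position. If it is loaded and $\hat\theta_{k,k}=0$, then $\hat\theta_{k,k+1}=0$ by (6), and $\hat w_k=\hat r_k$.

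Finally, suppose that it is loaded and $\hat\theta_{k,k}\ne0$. Then $\hat\theta_{k,l}=1$ for all $l<k$, so $\hat b_k=0$ and (∗) applies. Both $\hat z$ and $\hat r_k$ are certified at $p_k+2^{k-1}$, and they are equal because the valuation is clean. In a coordinate where they equal 0, both terms of (7) have symbol 0. In a coordinate where they equal 1, one term has symbol 1, by (6). Thus $\hat w_k=\hat r_k$.

Under the hypotheses of (2), we have $u_k=\hat w_k$. By (R1), level $k$ is loaded, $\hat b_k=1$, and all $\hat\beta_{k,j}$ equal 0. Apply (∗) with $p_{k-1}=p_k+2^{k-1}$. □

Since $\hat\alpha_h=1$ and $p_h=0$, we obtain the following.

**COROLLARY 3.5.** *A valuation in which every level obeys yields an end or a collision.*

The last property says that a level that is partly switched on is hidden from the higher levels.

**LEMMA 3.6.** *Suppose that $\hat\alpha_j=*$, and let $k>j$. Every path in $\mathcal C$ from $u_j$ to an output of level $k$ contains a firm gate.*

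PROOF. Level $j$ is live, and $\hat\beta_{i,j}=*$ for some $i>j$. By Lemma 3.3, level $i$ is idle or loaded, and it cannot be idle. Since $\hat\theta_{i,-j}\ne0$ and $\hat\theta_{i,j}\ne1$, relation (6) gives $\hat\theta_{i,i}=0$ and $\hat\beta_{i,l}=1$ for $j<l\le i$.

If $k<i$, then $\hat\alpha_k=0$, and the output itself is firm. If $k\ge i$, the path passes through the second term of (7). That term has symbol 0, because of its first factor when $k=i$, and because of $\sigma_k$ when $k>i$. □

## 4. Hardness on Two Arcs with Bounded Data

In the model (3), we identify the flow of class $i$ with the scalar $x_i=x_{i1}\in[0,1]$. Put $F_i=t_{i1}-t_{i2}$. Class $i$ is settled when $F_i(x)(s-x_i)\ge0$ for all $s\in[0,1]$, and (2) becomes
$$(F_i(x)-F_i(y))(x_i-y_i)\ge2\mu(x_i-y_i)^2.$$

**THEOREM 4.1.** *From a verifiable line, one can construct in polynomial time an instance of the form in Theorem* 1.6(a) *such that every 2-equilibrium yields an end or a collision, and every violation yields a collision. If the line has no collision, the instance is strongly nested monotone with modulus 1, and remains so when each $q_{ia}$ is changed by at most 1.*

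PROOF. Create one class for each gate of $\mathcal C$ and one for each loop gate. The gates of $\mathcal C$ come first, in reverse topological order. They are followed by the coordinates of $u_1$, then those of $u_2$, and so on.

If class $i$ has argument $\ell_i=\kappa_i-\sum_jc_{ij}x_j$, set
$$M_{ii}=1,\qquad M_{ij}=c_{ij}\ \ (j\ne i),\qquad q_{i1}=1+\sum_jc_{ij},\qquad q_{i2}=2\kappa_i.$$
These data have the required form, and $F_i=2(x_i-\ell_i)$.

In a 2-equilibrium, $\ell_i\le-1$ forces $x_i=0$, and $\ell_i\ge2$ forces $x_i=1$. The flow is therefore a valuation in which every level obeys, and Corollary 3.5 applies.

Now allow the stated perturbation. Then $F_i=2(x_i-\ell_i-e_i)$, with fixed numbers $|e_i|\le1$, and a settled class satisfies $x_i=[\ell_i+e_i]$. It suffices to show that every $i$-pair either satisfies $\ell_i(x)=\ell_i(y)$ or yields a collision.

If $i$ is a gate of $\mathcal C$, its inputs are higher classes, and the equality is immediate. Suppose that $i$ is the loop gate $u_{k\nu}$. Both flows are valuations in which the levels below $k$ obey, and we may assume that they are clean. They agree on $u_{>k}$, hence on the values and symbols of all gates computed from $u_{>k}$ alone.

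If level $k$ is not live, then $o_{k\nu}=1$ at both flows. If it is live, Lemma 3.4 shows that the two vectors $\hat w_k$ are certified at the same position, so they are equal. The output $o_{k\nu}$ is a fixed function of $\alpha_k$ and $w_{k\nu}$, and again takes the same value at both flows. In either case, $\ell_i(x)=\ell_i(y)$. □

**REMARK 4.2.** All arc costs in this instance lie between 1 and 17. In the absence of collisions, each class faces an affine cost difference of slope 2 once the lower classes have reacted. The difficulty is thus due neither to precision nor to the conditioning of any single class.

## 5. A Stronger Assumption: Symmetric Interactions

With symmetric costs, every gate acts back on its inputs. We show that these reactions vanish exactly wherever they could destroy nested monotonicity.

For a quadratic function $\Phi$ on a box, we apply Definitions 1.1 and 1.2 to $\nabla\Phi$, with one variable per class.

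**LEMMA 5.1.** *NEP for the gradient of a quadratic function on a box admits a promise-preserving reduction to the case in Theorem* 1.6(b).

PROOF. Rescale the box to $[0,1]^m$. Introduce a lowest class $x_0\in[0,1]$, and add
$$\frac\Gamma2\Bigl(mx_0+\sum_{i=1}^mx_i-m\Bigr)^2$$
to $\Phi$, where $\Gamma$ exceeds every entry of its Hessian in absolute value. The new Hessian $M$ is symmetric with positive entries. Class 0 has no violation. When it is settled, the added term and its gradient vanish. Finally, choose $q\ge0$ in (3) so that $F_i$ is twice the $i$th partial derivative of the new function. □

### 5.1. The Potential

Take $h$ copies $\mathcal C_1,\dots,\mathcal C_h$ of the circuit, all reading the same inputs $u$. The loop gates of level $k$ read the outputs of level $k$ in $\mathcal C_k$.

List the gates of $\mathcal C_1$ in topological order, then the loop gates of level 1, then the gates of $\mathcal C_2$, and so on. Denote the resulting list by $g_1,\dots,g_N$. Gate $a$ has argument
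$$\ell_a=\kappa_a-\sum_{a'}c_{aa'}g_{a'}\in[-4,5],\qquad c_{aa'}\ge0,\quad\sum_{a'}c_{aa'}\le6.$$
Set $K=7^N$ and $\delta=1/(400K^{h+2})$. For $g_a\in[0,1]$ and slack variables $s_a^\pm\in[0,4]$, define
$$\Phi=\sum_{a=1}^N\delta^a\Bigl(\tfrac12(g_a-\ell_a)^2+\tfrac12(s_a^+)^2-s_a^+(\ell_a-1)+\tfrac12(s_a^-)^2+s_a^-\ell_a\Bigr).\tag{8}$$
The summand is a rearrangement of the gate polynomial of Fearnley et al. (2024). All coefficients have polynomial length.

The order of the classes differs from that of the list. The slacks come first. They are followed by the gates of the copies, in reverse list order, and then by the coordinates of $u_1,\dots,u_h$.

The slack classes have no violation. When they are settled, $s_a^+=\max\{0,\ell_a-1\}$ and $s_a^-=\max\{0,-\ell_a\}$. We assume this from now on. Define the *residual* $\rho_a=g_a-[\ell_a]$. Differentiation of (8) gives
$$\frac{\partial\Phi}{\partial g_a}=\delta^a(g_a-\ell_a)+\sum_{a'}c_{a'a}\,\delta^{a'}\rho_{a'}.\tag{9}$$
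Put $e_a=-\sum_{a'>a}c_{a'a}\delta^{a'-a}\rho_{a'}$, so that $|e_a|\le12\delta$. A gate of a copy is read only by later gates, and for such a gate
$$\frac{\partial\Phi}{\partial g_a}=\delta^a(g_a-\ell_a-e_a).\tag{10}$$
Whenever (10) holds, gate $a$ is settled if, and only if, $g_a=[\ell_a+e_a]$. Loop gates are also read by earlier gates, of much larger weight, so (10) will require a proof for them.

In the rest of this section, symbols, firmness, obedience, and cleanliness refer to the *exact* valuation of $\mathcal C$ at the current $u$.

**LEMMA 5.2.** *Suppose that the gates of all copies are settled. Each firm gate of a copy has its exact value and zero residual. A gate of $\mathcal C_k$ with nonzero residual begins a path of nonfirm gates that ends at an output of level $k$, and the loop gate reading that output has nonzero residual.*

PROOF. Let $\ell_a^0$ be the exact argument. Induction along a copy gives
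$$|\ell_a-\ell_a^0|+|e_a|\le12\delta\,7^a<1.$$
If $\ell_a^0\le-1$, then both $\ell_a$ and $\ell_a+e_a$ are negative. If $\ell_a^0\ge2$, both exceed 1. This proves the first assertion.

If $\rho_a\ne0$, then gate $a$ is not firm and $e_a\ne0$. It therefore feeds a later gate with nonzero residual. Repeat until a loop gate is reached. □

**LEMMA 5.3.** *Let $1\le k\le h+1$. Suppose that the gates of all copies and the levels below $k$ are settled, and that the exact valuation is clean.*

(1) *For each $j<k$, the gates of $\mathcal C_j$ and the loop gates of level $j$ have zero residual. In particular, level $j$ obeys.*

(2) *If $k\le h$, formula* (10) *holds for the loop gates of level $k$.*

PROOF. Assertion (1) is vacuous for $k=1$. We show that (1) implies (2), and then that (1) extends to level $k$ if that level is settled.

Assume (1). Every path from $u_k$ to an output of level $k$ passes through $w_k$. If the level is live, $w_k$ is firm by Lemma 3.4. Otherwise, the output is firm. By Lemma 5.2, the gates of $\mathcal C_k$ that read $u_k$ have zero residual. So do all gates of earlier copies, by (1). Thus (9) reduces to (10).

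Now let level $k$ be settled, and let $a$ be one of its loop gates, so that $g_a=[\ell_a+e_a]$. If $\hat\alpha_k$ is definite, then so is $\hat o_k$, by Lemma 3.4. Lemma 5.2 then gives $\ell_a\in\{-1,2\}$, and $\rho_a=0$.

If $\hat\alpha_k=*$, Lemmas 3.6 and 5.2 show that the gates of later copies that read $u_k$ have zero residual. Hence $e_a=0$, and again $\rho_a=0$.

All loop gates of level $k$ thus have zero residual. By Lemma 5.2, so do all gates of $\mathcal C_k$. □

### 5.2. Nested Monotonicity of the Gradient

**THEOREM 5.4.** *Every equilibrium for the gradient of* (8) *yields an end or a collision. Every violation yields a collision.*

PROOF. The first assertion follows from Lemma 5.3, with $k=h+1$, and Corollary 3.5.

For the second, consider a pair, in the sense of Definition 1.2, for the class of a gate $a$. Write $\Delta$ for differences between its two points, and use maximum norms. Let
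$$\eta=|\Delta g_a|>0,\qquad D=\max_{a'}|\Delta g_{a'}|.$$
Every gate satisfies $|\Delta\rho_{a'}|\le7D$, and hence
$$|\Delta e_{a'}|\le84\delta D.\tag{11}$$

Let $\mathcal S$ be the set of gates of copies that are settled at both points, and let $D_0$ be the largest difference at a gate outside $\mathcal S$. For $a'\in\mathcal S$, induction along the list gives $|\Delta g_{a'}|\le7^{a'}(D_0+84\delta D)$. Since $84K\delta\le1/2$,
$$D\le2KD_0.\tag{12}$$

*Case 1: $a$ is a gate of a copy.* Here $D_0=\eta$, and $\Delta\ell_a=0$ because the inputs of $a$ are higher classes. By (11) and (12), $|\Delta e_a|\le\eta/2$. Formula (10) gives
$$\Delta\Bigl(\frac{\partial\Phi}{\partial g_a}\Bigr)\,\Delta g_a\ge\tfrac12\delta^a\eta^2.\tag{13}$$

*Case 2: $a$ is a loop gate of level $k$.* We may assume that the two exact valuations are jointly clean. Lemma 5.3 then applies at both points. We bound the differences first at level $k$, and then below it.

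The points agree on $u_{>k}$, hence on $\hat\alpha_k$ and on the symbols $\hat b_i$, $i>k$. If level $k$ is not live, its outputs in $\mathcal C_k$ equal 1 at both points. If it is live, Lemmas 3.4 and 5.2 show that the gates $w_k$ of $\mathcal C_k$ have the same values at both points. The outputs are computed from $u_{>k}$ and $w_k$, so their differences arise only from the perturbations (11). In either case, the induction used for (12) shows that every loop gate $a'$ of level $k$ satisfies
$$|\Delta\ell_{a'}|+|\Delta e_{a'}|\le84K\delta D.\tag{14}$$
Each coordinate of $u_k$ other than $g_a$ is either fixed or settled. Therefore,
$$\|\Delta u_k\|\le\eta':=\max\{\eta,\ 84K\delta D\}.$$

Next, we claim that
$$\|\Delta u_j\|\le K\|\Delta u_{>j}\|\qquad(j<k).\tag{15}$$
We may assume that the right side is less than 1. By Lemma 5.3, $u_j$ is obtained by exact evaluation from $u_{>j}$ and $w_j$. For fixed $w_j$, this evaluation is $K$-Lipschitz in $u_{>j}$.

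Suppose that level $j$ is live at both points. The exact values of $b_i$, $i>j$, are Boolean and differ by less than 1, so they agree. The two labels $\hat w_j$ are then certified at the same position and are equal, which gives (15). If level $j$ is not live at one of the points, the evaluation there gives $u_j=0$ regardless of $w_j$. We may then substitute the vector $w_j$ of the other point, and (15) follows again.

Combining (12) and (15), we obtain $D\le2K^{h+1}\eta'$. Hence
$$84K\delta D\le168K^{h+2}\delta\,\eta'<\eta'/2.$$
It follows that $\eta'=\eta$, and that the right side of (14) is less than $\eta/2$. Formula (10) now gives (13).

Thus no pair is a violation unless it yields a collision. □

Theorems 2.3, 4.1, and 5.4, together with Lemmas 3.2 and 5.1, prove Theorem 1.6.

**COROLLARY 5.5.** *Let $\Phi$ be a rational quadratic function on $[0,1]^m$, and let*
$$\Phi_i(x_i,\dots,x_m)=\min_{x_1,\dots,x_{i-1}\in[0,1]}\Phi(x).$$
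*Under the promise that every $\Phi_i$ is strictly convex in $x_i$, finding the exact minimizer of $\Phi$ is PromiseUEOPL-complete.*

PROOF. Suppose that the classes below $i$ have no violation. The $(i-1)$-settled completion of $x_{\ge i}$ is then unique, and is the unique minimizer in the definition of $\Phi_i$. By Danskin's theorem, $\partial\Phi_i/\partial x_i$ equals $\partial\Phi/\partial x_i$ at that completion. Class $i$ therefore has no violation if, and only if, $\Phi_i$ is strictly convex in $x_i$.

By induction, the promise is equivalent to the absence of violations, in which case the minimizer is the only equilibrium. Apply Theorems 2.3 and 5.4. □

**COROLLARY 5.6.** *If one-way permutations and indistinguishability obfuscation for polynomial-size circuits exist, then no polynomial-time algorithm solves the promise version of either case of Theorem* 1.6, *or the problem of Corollary* 5.5.

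PROOF. In the sink-of-verifiable-line problem (see Bitansky et al. 2015), one is given a circuit $S$, a label $v^\circ$, an integer $T$ in binary, and a circuit promised to recognize exactly the pairs $(p,S^p(v^\circ))$ with $p\le T$. The task is to find $S^T(v^\circ)$. Garg et al. (2016) show that it admits no polynomial-time algorithm under the stated hypotheses. Keeping the label constant after position $T$ gives a verifiable line without collisions, to which Theorems 4.1 and 5.4 apply. □

## 6. Conclusions

For affine costs and an unbounded number of classes, nested monotonicity places the multiclass equilibrium problem in UEOPL, and the problem is complete for that class. Hardness persists on two arcs, either with bounded data and a constant tolerance, or with symmetric costs and exact solutions. Conversely, a polynomial algorithm for the promise version of either two-arc case would solve every problem in PromiseUEOPL, including parity games and simple stochastic games.

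The number of classes grows in our reductions, so the results do not count against the two-class method of Marcotte and Wynter. They also leave open the conjecture of Fearnley et al. (2020) that the P-matrix complementarity problem is UEOPL-hard. A P-matrix makes (3) nested monotone for every $q$, whereas Theorem 4.1 provides that property for all $q$ in a cube of constant width. Closing this gap is a natural next step.
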